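# Diversification in risk-averse bandits with switching costs: Limits of index policies and of risk-neutral control

Claude

*Autonomous unpublished manuscript*

**Keywords:** Multiarmed bandit problem; Restless bandits; Switching penalties; Dynamic coherent risk measures; Lower bounds

## Abstract

Malekipirbazari (2025) introduced the Risk-Averse Switching Index (RASI) for bandits with one play per period and proposed extending the method to restless bandits. We study how far this can go when many arms move at once. There are $K$ independent arms, and a fixed positive fraction of them may be active. Rewards and switching costs lie in $[0,1]$, and their net total is evaluated by nested mean-semideviation with a fixed positive weight. Let $H=1/(1-\beta)$, where $\beta$ is the discount factor, and measure losses as fractions of $KH$.

First, risk aversion lowers the optimal value by $O(\sqrt{H/K})$, and a risk-neutral plan with a safety margin achieves this bound. The order is sharp, and no index rule has a smaller order of worst-case loss. Second, playing the arms with the highest RASI can earn an arbitrarily small fraction of the optimum, however large $K$ becomes. Third, an exactly optimal risk-neutral policy loses $O(H/\sqrt K)$. For every fixed positive switching cost, this bound is sharp up to a factor of order $\sqrt{\ln K}$, provided that $K/H\to\infty$ and $\ln K=o(H)$. Thus, for $H\ll K\ll H^2/\ln H$, risk aversion is asymptotically free, yet ignoring it can cost a constant fraction of the optimum.

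## 1. Introduction

Index policies simplify the multiarmed bandit (MAB) problem by examining each arm separately. Malekipirbazari (2025) applies this principle to a risk-averse decision maker who pays to change arms. The derivation uses subadditivity to replace the risk of the total cost by a sum of risks, one for each arm. The resulting RASI policy is close to optimal in experiments with one play per period. That paper also reports that risk aversion stays relevant as arms are added, and it names restless bandits as a direction for future work.

When several arms move in the same period, their risks partly cancel, and an arm-by-arm evaluation misses this. It is then tempting to ignore risk altogether in a large system. However, a nested risk measure charges a premium in every period, and an optimized system may have little spare capacity. This paper quantifies both effects and shows that they involve different numbers of arms.

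### 1.1. Motivating examples

**Project portfolios:** A firm funds many independent projects and pays a setup cost for each. A project that looks too risky alone may be attractive within the portfolio.

**Fleet maintenance:** An operator pays whenever a crew is assigned to a machine. Skipping preventive visits saves this cost, but machines are lost if breakdowns exceed the repair capacity.

These situations underlie the constructions in Sections 4 and 5.

### 1.2. Related work

#### 1.2.1. Risk-averse MAB problems

Without risk aversion, switching costs already rule out an optimal index (Banks & Sundaram, 1994), and Asawa and Teneketzis (1996) proposed the standard index heuristic. Building on Ruszczyński (2010), Malekipirbazari and Çavuş (2021) defined an index under dynamic coherent risk measures. RASI combines these two indices. Kim and Lim (2016) and Cohen and Treetanthiploet (2022) study related robust bandit models.

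For restless bandits, Mate et al. (2021) and Akbarzadeh et al. (2024) attach a risk-aware objective to each arm. We retain the criterion of Malekipirbazari (2025), in which one risk measure is applied to the total.

#### 1.2.2. Restless bandits with many arms

Whittle (1988) introduced restless bandits, and Weber and Weiss (1990) gave conditions for the asymptotic optimality of his index. For expected reward, policies based on a fluid relaxation have gap $O(\sqrt K)$ or less (Brown & Smith, 2020; Zhang & Frazier, 2022; Ghosh et al., 2022; Gast et al., 2024). These are the closest results to our upper bounds. We know of no earlier bounds of this kind for a nested risk measure of the total reward.

Several of our tools are borrowed. Virtual copies of arms appear in Hong et al. (2023), capacity margins in Hajiaghayi et al. (2007), and square-root risk pooling in Eppen (1979). The concentration inequalities are standard (Boucheron et al., 2013).

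### 1.3. Our contributions

In this summary, the risk weight is fixed and positive, and a fixed positive fraction of the arms may be active. Rewards and switching costs lie in $[0,1]$, and losses are fractions of $KH$.

1. **The cost of risk aversion:** A buffered risk-neutral plan comes within $O(\sqrt{H/K})$ of the risk-neutral fluid bound (Theorem 1). For $K$ of order $H$ or larger, this order cannot be improved (Theorem 3).
2. **Limits of index policies:** With many simultaneous plays, RASI guarantees no positive fraction of the optimum, even for rested arms (Theorem 2). Every index rule loses $\Omega(\min\{1,\sqrt{H/K}\})$ on a family of restless instances whose risk-neutral version is solved by an index (Theorem 3).
3. **The cost of ignoring risk:** Risk-neutral optimal policies lose $O(H/\sqrt K)$ (Theorem 4). They can lose $\Omega(\min\{1,H/\sqrt{K\ln K}\})$ when $K/H\to\infty$ and $\ln K=o(H)$, for any fixed positive switching cost (Theorem 5 and Corollary 1). Up to a logarithm, they therefore need $H^2$ arms where the buffered plan needs $H$.

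### 1.4. Outline of paper

Section 2 formulates the problem. Section 3 analyzes the buffered policy. Section 4 treats index policies, and Section 5 treats risk-neutral optimal policies. Section 6 concludes.

## 2. Problem formulation

We work with rewards, which are the negatives of the costs in Malekipirbazari (2025). Throughout, $\beta\in(0,1)$, $H=1/(1-\beta)$ and $\kappa\in(0,1]$.

### 2.1. Problem description

(i) There are $K$ arms, each with a finite state space. In period $t=0,1,\dots$, arm $i$ is active ($u^i_t=1$) or passive ($u^i_t=0$). At most $m$ arms are active, where $1\le m\le K$. All arms are passive before period 0.

(ii) The next state of an arm has a law that depends only on its own state and action. Given the states and actions, the arms move independently.

(iii) Arm $i$ has rewards $r^i(x,u,y)\in[0,1]$ and a switching cost $s^i\in[0,1]$. Its net reward is
$$R^i_t=r^i(x^i_t,u^i_t,x^i_{t+1})-s^i\,\mathbb 1\{u^i_t=1,\ u^i_{t-1}=0\},$$
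and $R_t=\sum_iR^i_t$.

(iv) An arm is *rested* if it stays in place and earns nothing while passive. The source paper treats rested arms with exactly one play per period.

(v) A policy chooses the actions as a deterministic function of the history.

### 2.2. Preliminaries on dynamic coherent risk measures

The reward form of first-order mean-semideviation is
$$\sigma(Z)=\mathbb EZ-\kappa\,\mathbb E(\mathbb EZ-Z)_+ .$$
For a policy $\pi$, let $V_t$ be the bounded solution of $V_t=\sigma(R_t+\beta V_{t+1})$, where $\sigma$ is applied conditionally on the history at the start of period $t$. Put $V^\pi=V_0$ and $V^*=\sup_\pi V^\pi$.

An *admissible density* has the form $h=1+\kappa(f-\mathbb Ef)$ with $0\le f\le1$. An *admissible distortion* $\mathbb Q$ reweights the next transition by such a density after every history. Let $M_t$ be the product of the first $t$ densities. The next lemma is the usual dual representation (Ruszczyński, 2010), together with a moment bound.

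**Lemma 1.** *For every policy,*
$$V^\pi=\min_{\mathbb Q}\ \mathbb E_{\mathbb Q}\sum_{t\ge0}\beta^tR_t ,$$
*where the minimum is over admissible distortions. Each of them satisfies $\mathbb EM_t^2\le e^{\kappa^2t/4}$.*

**Proof.** We have $\mathbb E[hZ]=\mathbb EZ+\kappa\mathbb E[f(Z-\mathbb EZ)]\ge\sigma(Z)$, with equality for $f=\mathbb 1\{Z<\mathbb EZ\}$. Apply this after every history and iterate. The remainder vanishes because $V_t$ is bounded. Finally, each density has conditional second moment $1+\kappa^2\operatorname{Var}f\le1+\kappa^2/4$. □

The moment bound does not depend on the number of arms. This is the source of diversification.

**Lemma 2.** *Let $Y_1,\dots,Y_n$ be independent under the undistorted law and determined by the first $t$ periods. Suppose that each takes values in an interval of length $w$. Then every admissible distortion satisfies*
$$\mathbb E_{\mathbb Q}\sum_iY_i\ \ge\ \mathbb E\sum_iY_i-\kappa w\sqrt{nt/8}.$$

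**Proof.** By Jensen's inequality, $\mathbb E_{\mathbb Q}\ln M_t\le\ln\mathbb EM_t^2\le\kappa^2t/4$. Put $Y=\sum_iY_i$. For $\lambda>0$, the entropy inequality and Hoeffding's lemma give
$$\lambda(\mathbb EY-\mathbb E_{\mathbb Q}Y)\le\mathbb E_{\mathbb Q}\ln M_t+\ln\mathbb Ee^{\lambda(\mathbb EY-Y)}\le\frac{\kappa^2t}4+\frac{\lambda^2nw^2}8 .$$
Divide by $\lambda$ and minimize over $\lambda$. □

Both proofs allow extra randomness on the probability space, provided that it leaves the conditional law of each transition unchanged.

For the lower bounds, let $S_k$ be a sum of $k$ independent fair signs, and put $a(k)=\mathbb E|S_k|$.

**Lemma 3.** *We have $a(k)\ge\sqrt{k/3}$ and $0\le a(k+1)-a(k)\le1$. For $k\ge1$, the last difference is at most $1/\sqrt k$. If $B$ counts the heads in $k$ simultaneous fair tosses, then $\sigma(B)=k/2-\kappa a(k)/4$. Moreover, an admissible density raises the mean of $B$ to $k/2+\kappa a(k)/4$.*

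**Proof.** For $k\ge1$, Hölder's inequality gives $a(k)\ge(\mathbb ES_k^2)^{3/2}/(\mathbb ES_k^4)^{1/2}$, and $\mathbb ES_k^4\le3k^2$. The difference $a(k+1)-a(k)$ equals $\mathbb P(S_k=0)$, and $\binom{2j}j4^{-j}\le(\pi j)^{-1/2}$ for $j\ge1$. Finally, $\mathbb E(k/2-B)_+=\mathbb E(B-k/2)_+=a(k)/4$. For the last claim, take $f=\mathbb 1\{B>k/2\}$. □

### 2.3. Risk-neutral benchmarks

Let $U^*$ be the largest expected discounted net reward of a policy. A policy attaining $U^*$ is *risk-neutral optimal*.

A *plan* gives each arm a randomized rule based on that arm's own history. The rules run independently and must satisfy $\sum_i\mathbb P(u^i_t=1)\le m$ for every $t$. The value of a plan is its expected discounted net reward. The supremum $L$ of these values is the usual fluid bound.

Every policy induces a plan with the same value: let each arm use the policy's conditional action probabilities given the period, its state and its previous action. Since $\sigma(Z)\le\mathbb EZ$, it follows that
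$$V^*\le U^*\le L\le KH .$$

## 3. The cost of risk aversion with many arms

A plan respects capacity only on average. We make it feasible by gradually withdrawing arms.

**Definition 1.** Fix a plan, and put
$$z_t=\sqrt{\kappa^2t+16\ln(t+2)},\qquad \varepsilon_t=\min\{1,z_t/\sqrt m\}.$$
Before period 0, draw independent uniform marks $\theta_i\in(0,1)$ and all the random numbers that the plan uses. Together these form the *seed*. In period $t$, the *buffered policy* acts as follows.

1. It retires every arm with $\theta_i\le\varepsilon_t$.
2. Each unretired arm requests the action prescribed by the plan.
3. If more than $m$ arms request activation, it serves the $m$ with the smallest labels and retires the other requesting arms. Otherwise it grants all requests.

Retired arms remain passive forever. Each seed thus determines a policy.

**Theorem 1.** *Let*
$$\Delta=\sqrt{\frac{\kappa^2H+16\ln(H+1)}m}.$$
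*Averaged over the seed, the risk-adjusted value of the buffered policy is at least the value of the plan minus $2KH\Delta$. Consequently,*
$$L-2KH\Delta\le V^*\le L .$$

**Proof.** Give each arm a virtual copy that follows the plan forever. The copy coincides with the arm until retirement and then evolves using fresh randomness. Under the undistorted law, the copies are independent of one another and of the marks. Write $\hat u^i_t$ and $\hat R^i_t$ for their actions and net rewards.

For each seed, take the minimizing densities from the proof of Lemma 1. They define a distortion $\mathbb Q$ of the enlarged space that preserves the law of the seed. The average value in question is $\mathbb E_{\mathbb Q}\sum_t\beta^tR_t$.

We first count retirements caused by lack of capacity. Their number in period $t$ is at most $(D_t-m)_+$, where
$$D_t=\sum_i\mathbb 1\{\theta_i>\varepsilon_t\}\,\hat u^i_t .$$
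If $\varepsilon_t=1$, then $D_t=0$. Otherwise, $D_t$ is a sum of independent Bernoulli variables with $\mathbb ED_t\le m-z_t\sqrt m$. Take $\lambda=z_t/(2\sqrt m)\le1/2$. Since $e^\lambda-1\le\lambda+\lambda^2$,
$$\mathbb Ee^{\lambda(D_t-m)}\le e^{m\lambda^2-\lambda z_t\sqrt m}=e^{-z_t^2/4}.$$
Now use $y_+^2\le4e^{\lambda y}/(e\lambda)^2$, the Cauchy–Schwarz inequality, Lemma 1 and $z_t\ge3$:
$$\mathbb E_{\mathbb Q}(D_t-m)_+\le e^{\kappa^2t/8}\,\frac{4\sqrt m}{e\,z_t}\,e^{-z_t^2/8}\le\frac{\sqrt m}{2(t+2)^2}.$$
Hence the total number $C$ of such retirements satisfies $\mathbb E_{\mathbb Q}C\le\sqrt m/2$.

Next, put $Y^i_t=\mathbb 1\{\theta_i>\varepsilon_t\}\hat R^i_t$. These variables are independent across arms and lie in $[-1,1]$. They satisfy $\mathbb EY^i_t\ge\mathbb E\hat R^i_t-\varepsilon_t$. A retired arm has nonnegative net reward, so $R_t\ge\sum_iY^i_t-C$. Lemma 2 gives
$$\mathbb E_{\mathbb Q}R_t\ge\sum_i\mathbb E\hat R^i_t-K\varepsilon_t-\kappa\sqrt{K(t+1)/2}-\sqrt m/2 .$$

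Multiply by $\beta^t$ and sum. The weights $(1-\beta)\beta^t$ form a distribution with mean $H-1$. By Jensen's inequality and $m\le K$, the three error terms total at most
$$KH\Delta\,\bigl(1+1/\sqrt2+1/6\bigr)<2KH\Delta .$$
Some seed does at least as well as the average. Taking the supremum over plans completes the proof. □

When $m$ is proportional to $K$, risk aversion therefore costs $o(KH)$ as soon as $K/H\to\infty$. The bound is vacuous for $m=1$, so it does not conflict with the experiments in the source paper.

## 4. Limits of index policies

### 4.1. The risk-averse switching index

Consider a rested arm that starts in state $x$ and is played at least once, until a stopping time $\tau$. Let $A(\tau)$ be the nested $\sigma$-value of its discounted rewards. Let $T(\tau)\ge1$ be the nested $\sigma$-value of its discounted number of plays. In reward form, Definition 1 of Malekipirbazari (2025) reads
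$$\mu(x,1)=\sup_\tau\frac{A(\tau)}{T(\tau)},\qquad \mu(x,0)=\sup_\tau\frac{A(\tau)-s}{T(\tau)} .$$
The first index applies if the arm was active in the previous period, and the second applies otherwise. For general $m$, we let the RASI policy activate the $m$ arms with the highest indices.

**Theorem 2.** *Fix $\beta$, $\kappa$ and $\delta\in(0,1)$. Put $k=\lceil32\kappa^{-2}\ln(8H/\delta)\rceil$, and let $0\le s\le\min\{1,\beta^kH/8\}$. There are two types of rested arms, both with switching cost $s$, with the following property. For every $m\ge65\ln(8H/\delta)$, the instance with $m$ arms of each type satisfies*
$$V^*\ge\tfrac12\beta^kmH,\qquad V^{\mathrm{RASI}}\le\delta V^* .$$

**Proof.** Put $\eta=e^{-\kappa^2k/32}\le\delta/(8H)$ and $b=\beta^k\eta H$.

A *safe* arm pays $c=2b+s/H\le1$ on every play. A *risky* arm pays nothing on its first $k$ plays and tosses a fair coin on each. It succeeds if it obtains at least $(1/2-\kappa/8)k$ heads. Afterwards it pays 1 per play if it has succeeded, and 0 otherwise.

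For a single risky arm, an admissible distortion lowers the probability of heads to $1/2-\kappa/4$ on every toss. By Hoeffding's inequality, success then has probability at most $\eta$. Hence $A(\tau)\le b$ for every $\tau$, and the initial index of a risky arm is at most $b$.

The indices of a safe arm are $c$ and $c-s/H=2b$. The RASI policy therefore plays the safe arms forever and earns
$$m(cH-s)=2bmH\le\tfrac\delta4\,\beta^kmH .$$

Now play all the risky arms forever. Under the undistorted law, each fails with probability at most $\eta\le1/8$. We have $m\ge2\kappa^2k$. By Lemma 2, the expected number of successes under any admissible distortion is at least
$$m(1-\eta)-\kappa\sqrt{mk/8}\ge5m/8 .$$
Thus $V^*\ge\frac58\beta^kmH-ms\ge\frac12\beta^kmH$. □

The two arm types do not depend on $m$, so the loss is linear in the number of arms. For fixed $\kappa$ and $\delta$, we have $\beta^k\to1$ as $H\to\infty$. Any restless extension that agrees with RASI on rested arms inherits this example.

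### 4.2. Arbitrary index rules

One might try to repair the index by letting its risk adjustment depend on the size of the system. We therefore allow a broad class of rules.

An *index rule* assigns each arm a number. This number may depend on the arm's own data, label, state and previous action, and on $K,m,\beta,\kappa$ and $t$. Ties are broken by label. The rule activates an initial segment of the resulting order, of length at most $m$.

**Theorem 3.** *Let $n\ge1$ and $1\le d\le H/8$ be integers. Put $K=10nd$ and $m=nd$, and let $s\in[0,1]$. There is a family of restless instances with switching cost $s$ such that:*

*(a) one index rule is risk-neutral optimal throughout the family;*

*(b) every instance in the family satisfies $L-V^*\ge\dfrac{\kappa}{230}KH\sqrt{d/K}$;*

*(c) every index rule $\pi$ satisfies $V^*-V^\pi\ge\dfrac{\kappa}{230}KH\sqrt{d/K}$ on some instance in the family.*

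**Proof.** For each *slot* $j\in\{1,\dots,2d\}$ there are $n$ *candidate* arms. A candidate is launched if it is active in period 0. Otherwise it never pays anything.

An instance is specified by a set $J$ of $d$ slots. Each slot in $J$ also contains $8n$ *background* arms, which are launched regardless of the actions.

A launched arm in slot $j$ tosses a fair coin in period $j$. If it obtains heads, it pays 1 in every period from $2d+1$ onward. Actions after period 0 affect only switching costs. The present value of a head is
$$W=\beta^{2d+1}H\ge H-2d-1\ge5H/8\ge5 .$$
Launching any $m$ candidates and activating nothing else is risk-neutral optimal. This proves (a).

Let $b_j=8n\,\mathbb 1\{j\in J\}$. Suppose that $n_j$ candidates are launched in slot $j$ and no other activation occurs. Backward induction and Lemma 3 give the risk-adjusted value
$$F(n_1,\dots,n_{2d})=\sum_j\Bigl[\tfrac W2(n_j+b_j)-sn_j-\tfrac{\kappa W}4\,a(n_j+b_j)\Bigr].$$
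Other activations cannot increase this value. Since $W/4\ge s$, the function $F$ is nondecreasing in each argument.

We have $L\ge9mW/2-sm$. Also, $a$ is nonnegative and nondecreasing. Therefore
$$L-V^*\ge\tfrac{\kappa W}4\,d\,a(8n)\ge\tfrac{\kappa W}{4}\,d\sqrt n. \tag{1}$$

Now fix an index rule. Its ordering of the candidates in period 0 does not depend on $J$. Let $n_j$ count the candidates of slot $j$ among the top $m$ candidates. Whatever $J$ is, the rule launches a subset of these, so it earns at most $F(n_1,\dots,n_{2d})$.

Choose $J$ to consist of $d$ slots with the smallest $n_j$. Then
$$G:=\sum_{j\notin J}n_j=\sum_{j\in J}(n-n_j)\ge m/2 .$$
Compare the rule with launching all candidates in the slots of $J$. By Lemma 3 and $n_j\le n$,
$$
\begin{aligned}
V^*-V^\pi&\ge\frac{\kappa W}4\Bigl[\sum_{j\notin J}a(n_j)-\sum_{j\in J}\bigl(a(9n)-a(8n+n_j)\bigr)\Bigr]\\
&\ge\frac{\kappa W}4\,\frac G{\sqrt n}\Bigl(\frac1{\sqrt3}-\frac1{\sqrt8}\Bigr)\ \ge\ \frac{\kappa W}{36}\,d\sqrt n .
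\end{aligned}\tag{2}
$$
Substituting $W\ge H/2$ and $d\sqrt n=\sqrt{dK/10}$ into (1) and (2) proves (b) and (c). □

Taking $d=\lfloor H/8\rfloor$ matches the order in Theorem 1 for fixed $\kappa$. Taking $n=1$ gives a loss of order $\kappa KH$ when $K$ is at most of order $H$. The obstruction is that an arm's marginal risk depends on which other risks resolve in the same period, and an index cannot see this.

## 5. The cost of ignoring risk

Theorem 1 shows that the risk-averse and risk-neutral optimal *values* are close once $K\gg H$. We now show that risk-neutral optimal *policies* can need far more arms.

### 5.1. An upper bound

**Theorem 4.** *Every risk-neutral optimal policy $\pi$ satisfies*
$$V^*-V^\pi\le U^*-V^\pi\le KH\cdot\frac{\kappa H}{4\sqrt K}.$$

**Proof.** Let $U$ be the risk-neutral optimal value as a function of the augmented state $\xi_t=(x_t,u_{t-1})$.

Changing the state of one arm changes $U$ by at most $H$. Indeed, after the change we can simulate the original arm privately and follow the original optimal policy. The switching costs and the other arms' rewards keep their law. The changed arm's discounted reward lies in $[0,H]$ in both systems. Randomization does not improve the risk-neutral optimum, so the claim follows by symmetry.

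After every history of positive probability, $Z_t=R_t+\beta U(\xi_{t+1})$ has conditional mean $U(\xi_t)$. It is a function of $K$ independent transitions, each of which can change it by at most $1+\beta H=H$. The Efron–Stein inequality bounds its conditional variance by $KH^2/4$.

The semideviation is at most half the standard deviation. Every admissible distortion therefore satisfies
$$\mathbb E_{\mathbb Q}[Z_t\mid\text{history}]\ge U(\xi_t)-\kappa H\sqrt K/4 .$$
Multiply by $\beta^t$, sum over $t$, and apply Lemma 1. □

### 5.2. A lower bound caused by switching costs

**Theorem 5.** *Let $s\in(0,1]$, $K=5n$ and $m=2n$, where $n$ is a positive integer. Put $\Lambda=\ln(4KH/s)$, and suppose that*
$$\min\{K,H\}\ge2100\,\Lambda/\kappa^2 .$$
*There is a restless instance with switching cost $s$ on which every risk-neutral optimal policy $\pi$ satisfies*
$$L-V^\pi\ge\frac{KH}{20}\min\Bigl\{1,\ \frac{\kappa^2H}{500\sqrt{K\Lambda}}\Bigr\}.$$

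**Proof.** Put
$$d=\lceil1024\Lambda/\kappa^2\rceil,\quad \ell=d+3,\quad\gamma=\beta^\ell,\quad s'=\beta^{d+1}s,\quad b=\lceil\sqrt{8n\Lambda}\,\rceil .$$
The hypothesis gives
$$d\le K,\qquad \ell\le1028\Lambda/\kappa^2\le H/2,\qquad b\le4\sqrt{n\Lambda}\le n .$$
It also gives $\gamma\ge1-\ell/H\ge1/2$ and $\beta(1+\beta)\ge1$.

*The instance.* Split the arms into $d$ groups, each of size at most $\lceil K/d\rceil\le10n/d$. Time runs in cycles with phases $0,\dots,d+2$, and each arm's state records the phase. All arms are initially alive.

- In phase 0, an active living arm becomes *protected* for the cycle. A passive one becomes *exposed*.
- In phase $j\in\{1,\dots,d\}$, each exposed arm of group $j$ becomes *faulty* with probability $1/2$.
- In phase $d+1$, an active faulty arm is repaired. A passive faulty arm dies at the end of the period.
- In phase $d+2$, the surviving arms reset for the next cycle.

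Call phases $1,\dots,d$ and $d+2$ *idle*. Actions in these phases do not affect transitions. A living arm earns 1 per period, except that it earns 0 when active in an idle phase. A dead arm earns 0 forever.

We consider only histories of positive probability under $\pi$. After each of them, $\pi$ acts optimally for expected reward.

*Step 1: Every activation costs $s$.* Activating a dead arm incurs a switching cost and brings no benefit. Cancelling the activation of a living arm in an idle phase gains 1 and costs at most $\beta s<1$. Hence $\pi$ activates only living arms, and only in phases 0 and $d+1$. Each activation follows a passive period.

*Step 2: The policy keeps little spare capacity.* Suppose that a cycle starts with a set $A$ of $k\ge4n$ living arms. We claim that $\pi$ exposes at least $v^*=4n-b$ of them.

Let $W(A)\in[0,KH]$ be the optimal expected value from phase $d+2$, when the living set is $A$ and all arms are passive in that phase. An additional living arm can be left passive, and it earns 1 in each of the next two periods. Thus
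$$W(A)\ge W(A')+(1+\beta)|A\setminus A'|\qquad(A'\subseteq A).$$
Since $\beta(1+\beta)\ge s$, letting a faulty arm die costs at least as much as repairing it. The expected value of exposing $v$ arms is therefore at most
$$\Phi(v)=k\sum_{t=0}^{d+1}\beta^t-s(k-v)-\frac{s'v}2+\beta^{d+2}W(A).$$

Exposing $v^*$ arms is feasible, because $0\le k-v^*\le n+b\le m$. The number of faults is then binomial with mean $m-b/2$. By Hoeffding's inequality, it exceeds $m$ with probability at most
$$e^{-b^2/(8n)}\le s/(4KH).$$
Repairing as many arms as possible thus yields at least $\Phi(v^*)-s/4$. For $v<v^*$, we have $\Phi(v)\le\Phi(v^*)-s/2$. This proves the claim.

*Step 3: A distortion overloads the repair capacity.* In each phase $j\in\{1,\dots,d\}$ of every cycle, use the density of Lemma 3 that raises the number of faults. Call the resulting distortion $\mathbb Q$.

Condition on the start of a cycle. Let $v_j$ arms of group $j$ be exposed, let $v=\sum_jv_j$, and let $B$ count the faults in the cycle. Then
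$$\mathbb E_{\mathbb Q}B\ge\frac v2+\frac\kappa7\sum_j\sqrt{v_j}\ge\frac v2+\frac{\kappa v}7\sqrt{\frac d{10n}}. \tag{3}$$
If at least $4n$ arms are alive, Step 2 gives $v\ge4n-b\ge3n$. In that case,
$$\mathbb E_{\mathbb Q}B\ge m-\frac b2+\frac\kappa8\sqrt{nd}\ge m+2\sqrt{n\Lambda}.$$
At least $B-m$ arms die in the cycle.

Let $X_c$ count the dead arms at the start of cycle $c$. Put $y_c=\mathbb E_{\mathbb Q}X_c$ and $q=2\sqrt{\Lambda/n}\le1$. Markov's inequality gives
$$y_{c+1}-y_c\ge nq\,\mathbb Q(X_c\le n)\ge q(n-y_c).$$
Since $y_0=0$, we obtain $y_c\ge n\bigl(1-(1-q)^c\bigr)$. Consequently,
$$(1-\gamma)\sum_{c\ge0}\gamma^cy_c\ge\frac{n\gamma q}{1-\gamma+\gamma q}\ge\frac n2\min\Bigl\{1,\frac{Hq}{2\ell}\Bigr\}. \tag{4}$$

*Step 4: Savings on switching do not offset the deaths.* Put $w=\sum_{t<\ell}\beta^t=H(1-\gamma)$ and $C_0=(s+2s')n$.

Consider the plan that always protects $n$ fixed arms, exposes the other $4n$, and repairs every fault. Its expected number of repairs per cycle is $m$, so it satisfies the constraints on a plan. Hence
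$$L\ge\frac{Kw-C_0}{1-\gamma}.$$

Under $\pi$, let $Y\le m$ be the number of repairs in cycle $c$, so that $B=Y+X_{c+1}-X_c$. The switching cost of that cycle, discounted to its start, is at least $s(K-X_c-v)+s'Y$. By (3), $\mathbb E_{\mathbb Q}v\le2\mathbb E_{\mathbb Q}B$. The $\mathbb Q$-expected cost is therefore at least
$$s(K-y_c)-(2s-s')m-2s(y_{c+1}-y_c)=C_0-sy_c-2s(y_{c+1}-y_c).$$
The expected gross reward of the cycle is at most $(K-y_c)w$. Also,
$$\sum_c\gamma^c(y_{c+1}-y_c)=(\gamma^{-1}-1)\sum_c\gamma^cy_c\le\sum_c\gamma^cy_c .$$
Using Lemma 1, $s\le1$ and $w\ge\ell/2\ge6$, we find
$$V^\pi\le L-(w-3)\sum_c\gamma^cy_c\le L-\frac H2(1-\gamma)\sum_c\gamma^cy_c .$$
Finally, apply (4), $n=K/5$, and
$$\frac{Hq}{2\ell}=\frac{H\sqrt{5\Lambda/K}}{\ell}\ge\frac{\kappa^2H}{500\sqrt{K\Lambda}}. \qquad\square$$

In this instance, the switching cost is the only price of protection. To save it, the risk-neutral policy keeps just enough spare capacity to make overload rare. The nested criterion accumulates small distortions over a cycle until overload is expected. Each overload then causes permanent losses.

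**Corollary 1.** *Fix $\kappa,s\in(0,1]$. Let $H\to\infty$ and $K=5n$, with $K/H\to\infty$ and $\ln K=o(H)$. On the instances of Theorem 5, $V^*=L-o(KH)$, while every risk-neutral optimal policy satisfies*
$$\frac{V^*-V^\pi}{KH}=\Omega\Bigl(\min\Bigl\{1,\frac H{\sqrt{K\ln K}}\Bigr\}\Bigr).$$
*If in addition $K\ln H=o(H^2)$, then $V^\pi\le(0.95+o(1))V^*$.*

**Proof.** We have $\Lambda=\Theta(\ln K)=o(\min\{K,H\})$, so Theorem 5 applies for large $H$. Theorem 1 gives
$$\frac{L-V^*}{KH}=O\bigl(\sqrt{H/K}\bigr).$$
This is of smaller order than both $1$ and $H/\sqrt{K\Lambda}$. Subtracting it from the bound of Theorem 5 proves the displayed estimate.

Under the additional assumption, the minimum in Theorem 5 eventually equals 1. The last claim then follows from $V^*\le KH$. □

## 6. Conclusions

The arm-by-arm treatment of risk behind RASI does not extend to systems with many simultaneous plays. It can lose almost the entire optimal value, and no other index rule has worst-case loss of smaller order than a buffered risk-neutral plan. Discarding risk aversion is not a safe substitute. For a fixed risk weight and a fixed active fraction, the buffered plan is nearly optimal once $K\gg H$. A risk-neutral optimal policy can need $K$ of order $H^2$, up to a logarithm.

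These results concern worst cases, and the large constants in Theorem 5 make its separation an asymptotic one. Two questions remain. The first is to close the factor of order $\sqrt{\ln K}$ between Theorems 4 and 5. The second is whether the quadratic threshold also occurs for rested arms, since our construction relies on passive arms being able to fail.
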